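# Optimal Linear Filtering with Infinite-Dimensional Measurements and Space–Time Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise in imaging sensors often persists from one frame to the next. We study linear estimation of a finite-dimensional state from a measurement field whose noise is stationary in space and time, with an arbitrary spectral measure. The measurement function is square integrable, the process noise is white, and the process-noise and prior covariances are positive definite. We give the optimal filter explicitly in terms of the measurement record. Its error is bounded if and only if the system is detectable. For detectable systems we determine the error covariance up to a vanishing term. It converges to a limit independent of the prior if and only if no unit-circle mode is masked by a temporal spectral line of the noise. Finally, suppose that the noise spectrum is comparable to a temporally white one and that each frame carries finite information. We then characterize the sensors for which finite-order linear filters are asymptotically optimal for all detectable dynamics. For scalar fields, the noise must be ARMA in time, of bounded order, with one moving-average polynomial shared by all spatial frequencies that carry signal. These results extend the filter and stability theorems of Varley, Molloy and Nair for temporally white noise.

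## I. Introduction

A camera or lidar returns so many samples per frame that a frame is conveniently modeled as a function on a continuum. Varley, Molloy and Nair [1] showed that this model has an explicit optimal linear filter when the state is finite-dimensional and the noise is spatially stationary. Their gain is $P_kf$, where $f$ is the inverse Fourier transform of $\bar\gamma^\top\bar R^{-1}$, $\gamma$ is the measurement function and $R$ is the noise covariance [1, Th. 4.3]. The covariance $P_k$ converges under a detectability condition involving $R$ [1, Th. 5.2].

These theorems have two kinds of restriction. The covariance $R$ must be integrable with an invertible transform, and $f$ must be an integrable function. More importantly, the noise must be uncorrelated between frames. This excludes fixed-pattern noise, flicker and slowly evolving clutter.

For finitely many sensors with a rational noise spectrum, temporal correlation is handled by appending the noise state to the system state. For a field, the noise state is infinite-dimensional, and for a general spectrum there is no finite Riccati equation to analyze. This article removes both restrictions and determines which conclusions of [1] survive.

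### A. Literature Review

Earlier distributed-parameter filters are surveyed in [1], whose authors have since treated nonlinear models by linearization [2]. The information that a signal carries in correlated noise is classically described by a reproducing kernel norm, following Grenander [3] and Parzen [4]. Section IV applies that idea, and we claim no novelty for its method.

For finite-dimensional measurements with Markov noise, Bucy [5] reduced filtering and its stability to the white-noise theory, and Bryson and Henrikson [6] gave a filter based on measurement differencing. Gevers and Kailath [7] treated separable covariances, and Friedland [8] treated constant biases. These works rely on finite-dimensional noise models. The closest non-Markov result that we know is due to Afterman, Chigansky, Kleptsyna and Marushkevych [9]. They prove that the filtering error has a large-time limit for a scalar continuous-time system, possibly unstable, with fractional Brownian noises. Their method uses the specific fractional covariance. We know of no earlier necessary and sufficient stability condition for arbitrary stationary noise, even with finitely many sensors.

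We borrow three further ideas. Statistics from which the initial state cancels were used for nonstationary time series by Bell [10] and by Ansley and Kohn [11]. Separating a singular spectrum by the F. and M. Riesz theorem is standard in prediction theory [12]. The link between finite order and Hankel rank is Kronecker's [13].

### B. Contributions

Throughout, $\gamma$ is square integrable and the process-noise and prior covariances are positive definite.

First, Theorem 4.2 gives the optimal filter for every space–time stationary noise. For temporally white noise it becomes the recursion of [1], without the regularity assumptions made there (Corollary 4.3).

Second, our main result, Theorem 5.1, describes the large-time error for every such noise. Detectability is necessary and sufficient for boundedness. The lasting effect of the prior is a term of known rank, carried by the modes that resonate with the noise. This yields an eigenvector test that is necessary and sufficient for convergence to a limit independent of the prior.

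Third, under a regularity assumption that covers the setting of [1], Theorem 6.1 identifies the sensors that admit asymptotically optimal finite-order filters for all detectable dynamics. Procedure 1 constructs these filters.

### C. Organization

Section II collects the standard results that we use, and Section III states the model. Section IV derives the filter, and Section V analyzes its stability. Section VI treats finite-order implementation, and Section VII gives examples.

## II. Preliminaries

### A. Hilbert Space of Random Variables

Let $\mathcal H$ be the space of complex zero-mean random variables of finite variance, with $\langle a,b\rangle=E[ab^*]$. Projections and inner products act entrywise on vectors. The unit circle is $\mathbb T$, and $d\lambda$ is normalized arc length on it.

Let $U$ be a unitary operator with spectral projections $\Lambda(\cdot)$. Every vector splits as $a=a^{ac}+a^s$, where for each $b$ the measure $\langle\Lambda(\cdot)a^{ac},b\rangle$ is absolutely continuous and $\langle\Lambda(\cdot)a^s,b\rangle$ is singular. By the Riemann–Lebesgue lemma, $\langle U^ka^{ac},b\rangle\to0$.

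**Theorem 2.1 (F. and M. Riesz [14, Th. 17.13]).** *A complex measure on $\mathbb T$ whose Fourier coefficients vanish on a half-line is absolutely continuous.*

### B. Fourier Transform and Spectral Factorization

We write $\bar f(\omega)=\int_{\mathbb R^d}f(i)e^{-2\pi j\omega\cdot i}di$ and $\check f(\omega)=\bar f(-\omega)$. Thus $\int\phi\gamma\,di=\int\check\phi\bar\gamma\,d\omega$. A bar never denotes conjugation.

**Theorem 2.2 (Wiener and Masani [15]).** *Let $\Phi$ be a measurable matrix function on $\mathbb T$ with $cI\le\Phi\le c^{-1}I$ for some $c>0$. There is a function $W$, analytic in the unit disc, with $\|W\|,\|W^{-1}\|\le c^{-1/2}$ and $W(\lambda^{-1})\Phi(\lambda)W(\lambda^{-1})^*=I$ a.e. It is unique up to a constant unitary left factor.*

### C. Detectability and the Riccati Equation

**Definition 2.1.** The pair $(A,\gamma)$ is *detectable* if no eigenvector $u$ of $A$ with eigenvalue $|\lambda|\ge1$ satisfies $\gamma(i)u=0$ for almost all $i$.

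**Theorem 2.3 ([16]).** *Consider a state with transition matrix $\mathbf A$ and white process noise of covariance $\mathbf Q$. It is measured through $\mathbf S^{1/2}$ in unit white noise, uncorrelated with the process noise and the initial state. If $(\mathbf A,\mathbf Q^{1/2})$ is stabilizable and $(\mathbf A,\mathbf S^{1/2})$ is detectable, then*

$$\mathbf P^-=\mathbf A\mathbf P\mathbf A^*+\mathbf Q,\qquad \mathbf P=\mathbf P^-(I+\mathbf S\mathbf P^-)^{-1}\tag{1}$$

*has a unique positive semi-definite solution, and $(I-\mathbf{PS})\mathbf A$ is stable. For any initial covariance, the error covariances of the Kalman filter and of the filter with constant gain $\mathbf P\mathbf S^{1/2}$ both tend to $\mathbf P$.*

## III. Problem Formulation and Assumptions

For $k\ge0$, consider

$$x_{k+1}=Ax_k+w_k,\qquad z_k(i)=\gamma(i)x_k+v_k(i),\tag{2}$$

where $x_k\in\mathbb R^n$, $z_k(i)\in\mathbb R^m$ and $i\in\mathbb R^d$. The noises are defined for all $k\in\mathbb Z$. The estimator has access to the variables

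$$z_k(\phi)=C_\phi x_k+v_k(\phi),\qquad C_\phi\triangleq\int\phi(i)\gamma(i)\,di,$$

for Schwartz functions $\phi:\mathbb R^d\to\mathbb C^{1\times m}$. For an ordinary field, $v_k(\phi)=\int\phi v_k\,di$. We assume the following.

**B1:** $\gamma\in L_2(\mathbb R^d,\mathbb R^{m\times n})$.

**B2:** $x_0$, $w$ and $v$ have zero mean and are mutually uncorrelated. The sequence $w$ is white with covariance $Q>0$, and $x_0$ has covariance $\Pi>0$.

**B3:** $v_k(\phi)$ is linear in $\phi$ and real for real $\phi$. For some positive semi-definite matrix measure $\mu$, of at most polynomial growth in $\omega$,

$$\langle v_k(\phi),v_l(\psi)\rangle=\int_{\mathbb T\times\mathbb R^d}\lambda^{k-l}\,\check\phi(\omega)\,\mu(d\lambda,d\omega)\,\check\psi(\omega)^*.$$

By Bochner's theorem, B3 holds for every mean-square continuous field that is wide-sense stationary in $(k,i)$. It also admits spatially white noise.

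The model of [1] is the case $\mu=\bar R(\omega)\,d\lambda\,d\omega$. There, $\Pi$ is the prior covariance at the first measurement, which is at least $Q$.

Two families of densities will be needed. Each is the density of the absolutely continuous part of a measure in $\omega$:

- $\bar R_l(\omega)$ comes from $\int_{\mathbb T}\lambda^l\mu(d\lambda,d\omega)$, the cross-spectrum at lag $l$. We write $\bar R=\bar R_0$.
- $\bar R^\lambda(\omega)$ comes from $\mu(\{\lambda\},d\omega)$, the temporal spectral line at $\lambda$. For $|\lambda|>1$ we set $\bar R^\lambda=0$.

Let $M_k$ be the closed span of the $z_l(\phi)$ with $0\le l\le k$. In the setting of [1], kernels in $L_1\cap L_2$ generate the same closed space. The optimal estimate is $\hat x_k=\operatorname{proj}_{M_k}x_k$, and $P_k$ is its error covariance.

Optimal gains need not be integrable functions of $i$. We define them in the frequency domain by the following lemma, proved in the Appendix.

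**Lemma 3.1.** *Let $Z(\phi)=(\int\check\phi\Gamma\,d\omega)X+\mathcal V(\phi)$, where $\Gamma\in L_2$ and $X$ is a random vector of covariance $\Sigma>0$, uncorrelated with the linear noise functional $\mathcal V$. Suppose $E|\mathcal V(\phi)|^2=\int\check\phi\,\nu(d\omega)\check\phi^*$, where $\nu=T\,d\omega+\nu_s$ is positive semi-definite and of polynomial growth, and $\nu_s$ is singular.*

*Let $\mathcal G$ be the space of row functions $g$ with $\int g(I+T)g^*d\omega<\infty$. For each $g\in\mathcal G$ there are Schwartz functions $\phi_p$ with $\check\phi_p\to g$ in $\mathcal G$ and $\int\check\phi_p\nu_s\check\phi_p^*\to0$. The mean-square limit $Z[g]\triangleq\lim Z(\phi_p)$ exists and depends only on $g$. For every row vector $a$,*

$$E|aX-Z[g]|^2=\Big(a-\int g\Gamma\Big)\Sigma\Big(a-\int g\Gamma\Big)^*+\int gTg^*.\tag{3}$$

For matrix-valued $g$, the notation $Z[g]$ is applied row by row.

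## IV. Optimal Linear Filter Derivation

### A. An Explicit Solution for a Single Update

In the setting of Lemma 3.1, define for $\varepsilon>0$

$$f_\varepsilon=\Gamma^*(T+\varepsilon I)^{-1},\qquad S_\varepsilon=\int f_\varepsilon\Gamma\,d\omega,\qquad \mathcal P_\varepsilon=(\Sigma^{-1}+S_\varepsilon)^{-1}.\tag{4}$$

The rows of $f_\varepsilon$ lie in $\mathcal G$, and $S_\varepsilon$ increases as $\varepsilon\downarrow0$. Let the columns of $D$ form a basis of the subspace $\{u:\sup_\varepsilon u^*S_\varepsilon u<\infty\}$.

**Lemma 4.1.** *The projection of $X$ onto the closed span of the $Z(\phi)$ is the mean-square limit $\lim_{\varepsilon\downarrow0}\mathcal P_\varepsilon Z[f_\varepsilon]$. Its error covariance is*

$$\lim_{\varepsilon\downarrow0}\mathcal P_\varepsilon=D\Big(D^*\Sigma^{-1}D+\lim_{\varepsilon\downarrow0}D^*S_\varepsilon D\Big)^{-1}D^*,\tag{5}$$

*read as zero if the subspace is trivial. In particular, $aX$ is recovered exactly if and only if $aD=0$.*

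*Proof.* Denote the right side of (3) by $J(g)$. Each $Z[g]$ lies in the closed span, and $E|aX-Z(\phi)|^2\ge J(\check\phi)$. The optimal error for $aX$ is therefore $\inf_{\mathcal G}J$.

The strictly convex functional $J(g)+\varepsilon\int gg^*$ is minimized when

$$g(T+\varepsilon I)=\Big(a-\int g\Gamma\Big)\Sigma\Gamma^*.$$

Since $(I-\mathcal P_\varepsilon S_\varepsilon)\Sigma=\mathcal P_\varepsilon$, the solution is $g_\varepsilon=a\mathcal P_\varepsilon f_\varepsilon$, and the minimum is $a\mathcal P_\varepsilon a^*$. These minima decrease to $\inf J$ as $\varepsilon\downarrow0$. By Pythagoras' theorem, the squared distance from $Z[g_\varepsilon]$ to the projection is $J(g_\varepsilon)-\inf J$, which tends to zero.

Finally,

$$a\mathcal P_\varepsilon a^*=\max_u\{2\operatorname{Re}(au)-u^*(\Sigma^{-1}+S_\varepsilon)u\}.$$

The maximands are continuous and decrease as $\varepsilon\downarrow0$, and the maximizers stay in a compact set. The maxima thus converge to the maximum of the limiting function. That function equals $-\infty$ outside the range of $D$, which gives (5). ∎

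### B. The Optimal Filter

**Theorem 4.2.** *Assume B1–B3. In (4), take*

$$\Gamma=I_{k+1}\otimes\bar\gamma,\qquad T=[\bar R_{p-q}]_{p,q=0}^k,\qquad\Sigma=\operatorname{Cov}(x_0,\dots,x_k),$$

*and let $Z$ be the stacked measurement $(z_0,\dots,z_k)$. Then $\hat x_k$ is the last block of $\lim_{\varepsilon\downarrow0}\mathcal P_\varepsilon Z[f_\varepsilon]$, and $P_k$ is the last diagonal block of (5).*

*Proof.* By B2, $\Sigma>0$. By B3, the absolutely continuous part of the spectrum of the stacked noise has density $T$. Apply Lemma 4.1. ∎

**Corollary 4.3.** *Suppose also that $v$ is uncorrelated in time. Put $f_\varepsilon=\bar\gamma^*(\bar R+\varepsilon I)^{-1}$ and $S_\varepsilon=\int f_\varepsilon\bar\gamma\,d\omega$. Then*

$$P_k=\lim_{\varepsilon\downarrow0}\big(P_{k|k-1}^{-1}+S_\varepsilon\big)^{-1},$$

$$\hat x_k=A\hat x_{k-1}+\lim_{\varepsilon\downarrow0}\big(P_{k|k-1}^{-1}+S_\varepsilon\big)^{-1}\big(z_k[f_\varepsilon]-S_\varepsilon A\hat x_{k-1}\big),$$

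*where $P_{k+1|k}=AP_kA^\top+Q$, $P_{0|-1}=\Pi$ and $\hat x_{-1}=0$.*

*Proof.* The innovation $z_k-\gamma A\hat x_{k-1}$ is orthogonal to $M_{k-1}$. Apply Lemma 4.1 to it, with $X=x_k-A\hat x_{k-1}$. ∎

Under the assumptions of [1], $\bar R$ is bounded and real, and $\bar\gamma^*\bar R^{-1}=\check f\in L_2$. Dominated convergence gives $f_\varepsilon\to\check f$ in $\mathcal G$, so Corollary 4.3 reduces to [1, Th. 4.3].

## V. Optimal Linear Filter Stability

For an eigenpair $(\lambda,u)$ of $A$ with $|\lambda|\ge1$, define

$$S^\lambda(u)\triangleq\sup_{\varepsilon>0}\int_{\mathbb R^d}u^*\bar\gamma^*(\bar R^\lambda+\varepsilon I)^{-1}\bar\gamma u\,d\omega\in[0,\infty].\tag{6}$$

If the noise has no spectral line at $\lambda$, this is infinite exactly when $\gamma u\neq0$.

Suppose $(A,\gamma)$ is detectable. For $\lambda\in\mathbb T$, put

$$\mathcal U_\lambda=\{u\in\ker(A-\lambda I):S^\lambda(u)<\infty\},\qquad\mathcal U=\bigoplus_\lambda\mathcal U_\lambda.$$

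We call $\mathcal U$ the *resonant subspace*. On $\mathcal U_\lambda$, the Hermitian form $S^\lambda$ is positive definite. Choose an $S^\lambda$-orthonormal basis of each $\mathcal U_\lambda$. List the resulting eigenpairs as $(\lambda_\iota,u_\iota)$, and set $V=\sum_\iota u_\iota u_\iota^*$.

Let $C$ be a real matrix whose rows are finitely many $C_\phi$, with $\phi$ real, that span all the $C_\phi$. Then $Cu=0$ if and only if $\gamma u=0$ a.e. Let $O$ be a real matrix whose rows form a basis for the span of the rows of $CA^l$, $l\ge0$. Detectability means that $A$ is stable on $\ker O$.

**Theorem 5.1.** *Assume B1–B3.*

*(a) The sequence $P_k$ is bounded if and only if $(A,\gamma)$ is detectable.*

*(b) If $(A,\gamma)$ is detectable, there are matrices $P_\infty\ge0$ and $\Xi\ge0$, independent of $\Pi$, such that*

$$P_k=P_\infty-A^k\Delta(\Pi)(A^\top)^k+o(1),\qquad\Delta(\Pi)=VO^\top(O\Pi O^\top+\Xi)^{-1}OV.\tag{7}$$

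*The range of $\Delta(\Pi)$ is $\mathcal U$.*

*(c) The sequence $P_k$ converges to one and the same limit for all $\Pi>0$ if and only if*

$$S^\lambda(u)=\infty\quad\text{for every eigenpair }(\lambda,u)\text{ of }A\text{ with }|\lambda|\ge1.\tag{8}$$

*(d) If $(A,\gamma)$ is detectable, then $P_k$ converges for every $\Pi>0$ if and only if $A$ acts on $\mathcal U$ as $I$ or as $-I$.*

The proof needs some notation and two lemmas. Let $\mathcal N$ be the closed span of all $w_l$ and $v_l(\phi)$, $l\in\mathbb Z$. Let $U$ be the unitary operator on $\mathcal N$ that advances time by one step, and put $\mathcal N_\lambda=\ker(U-\lambda I)$.

A *statistic* is a finite sum $s=\sum_{l\ge0}z_l(\phi_l)$. It equals $c(s)x_0$ plus an element of $\mathcal N$, where $c(s)=\sum_lC_{\phi_l}A^l$. We call $s$ a *contrast* if $c(s)=0$. Let $\mathcal C_k\subset\mathcal N$ be the closed span of the contrasts that use only the times $0,\dots,k$. These spaces do not depend on $\Pi$.

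Advancing every measurement in a contrast $s$ by one step produces the contrast $Us$. Hence

$$\mathcal C_k\subset\mathcal C_{k+1},\qquad U^{-k}\mathcal C_k\subset U^{-k-1}\mathcal C_{k+1}.\tag{9}$$

**Lemma 5.2.** *Let $(A,\gamma)$ be detectable and $\lambda\in\mathbb T$. For each $u\in\mathcal U_\lambda$ there is a unique $\eta_u\in\mathcal N_\lambda$ with*

$$\langle v_0(\phi),\eta_u\rangle=C_\phi u\quad\text{for all }\phi.\tag{10}$$

*It satisfies $\|\eta_u\|^2=S^\lambda(u)$, and $\langle s,\eta_u\rangle=c(s)u$ for every statistic $s$. The $\eta_u$ are exactly the elements of $\mathcal N_\lambda$ that are orthogonal to all contrasts.*

*Proof.* The spectrum of $w$ is absolutely continuous, so $w_l\perp\mathcal N_\lambda$. The vectors $\Lambda(\{\lambda\})v_0(\phi)$ are therefore dense in $\mathcal N_\lambda$. By the Riesz representation theorem, (10) has a solution in $\mathcal N_\lambda$ exactly when

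$$\sup_\phi\Big\{2\operatorname{Re}C_\phi u-\int\check\phi\,\mu(\{\lambda\},d\omega)\check\phi^*\Big\}<\infty.$$

The solution is then unique, and its squared norm is this supremum.

By the approximation in Lemma 3.1, the supremum equals

$$\sup_g\Big\{2\operatorname{Re}\int g\bar\gamma u-\int g\bar R^\lambda g^*\Big\},$$

taken over $g$ with $\int g(I+\bar R^\lambda)g^*<\infty$. Subtract $\varepsilon\int gg^*$, maximize over $g$, and take the supremum over $\varepsilon$. The result is $S^\lambda(u)$.

For any $\eta\in\mathcal N_\lambda$ we have $\langle z_l(\phi),\eta\rangle=\lambda^l\langle v_0(\phi),\eta\rangle$. When $\eta=\eta_u$, this equals $C_\phi A^lu$. Thus $\langle s,\eta_u\rangle=c(s)u$, and $\eta_u$ is orthogonal to the contrasts.

Conversely, let $\eta\in\mathcal N_\lambda$ be orthogonal to all contrasts. Then $s\mapsto\langle s,\eta\rangle$ factors through $c(s)$, so for some $u\in\mathbb C^n$,

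$$C_\phi A^lu=\lambda^l\langle v_0(\phi),\eta\rangle\quad\text{for all }\phi\text{ and }l\ge0.$$

It follows that $(A-\lambda I)u\in\ker O$. By detectability, $A-\lambda I$ is invertible on $\ker O$. After subtracting an element of $\ker O$ from $u$, we may therefore assume that $Au=\lambda u$. Then (10) holds, so $u\in\mathcal U_\lambda$ and $\eta=\eta_u$. ∎

Write $\eta_\iota=\eta_{u_\iota}$. By Lemma 5.2 these vectors are orthonormal.

**Lemma 5.3.** *Let $(A,\gamma)$ be detectable, and let $a\in\mathcal N$ be orthogonal to $U^{-k}\mathcal C_k$ for every $k$. Then $a^s=\sum_\iota\langle a,\eta_\iota\rangle\eta_\iota$.*

*Proof.* Let $s\in\mathcal C_k$. By (9), $\langle U^{-l}s,a\rangle=0$ for all $l\ge k$. Theorem 2.1 shows that the measure $\langle\Lambda(\cdot)s,a\rangle$ is absolutely continuous. Its singular part therefore vanishes:

$$\langle\Lambda(\cdot)s,a^s\rangle=0.\tag{11}$$

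Let $p(\zeta)=\sum_lp_l\zeta^l$ be the characteristic polynomial of $A$. By the Cayley–Hamilton theorem, $\sum_lp_lz_l(\phi)$ is a contrast. It equals $p(U)v_0(\phi)$ plus a linear combination of the $w_l$.

Every $w_l$ is orthogonal to $a^s$. Hence (11) gives $a^s\perp p(U)v_l(\phi)$ for all $l\in\mathbb Z$ and all $\phi$, and also $a^s\perp p(U)w_l$. These vectors span a dense subspace of the range of $p(U)$, so $p(U)^*a^s=0$.

Consequently $a^s$ is a finite sum of eigenvectors of $U$. By (11), each of these is orthogonal to all contrasts. Lemma 5.2 places them in the span of the $\eta_\iota$. The coefficients are as stated because $\eta_\iota\perp a^{ac}$. ∎

*Proof of Theorem 5.1.*

*Step 1: necessity of detectability.* Let $Au=\lambda u$, with $u\ne0$, $|\lambda|\ge1$ and $\gamma u=0$. Put $\kappa=(u^*Q^{-1}u)^{-1/2}$. The variables $\vartheta_p=\kappa u^*Q^{-1}w_p$, $p\ge0$, are orthonormal. Moreover, $\langle x_l,\vartheta_p\rangle=\kappa\lambda^{l-1-p}u$ for $p<l$, and this inner product is zero otherwise. Thus $\vartheta_p\perp M_k$, and Bessel's inequality gives $\operatorname{tr}P_k\ge k\kappa^2\|u\|^2$.

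*Step 2: reduction to a stationary error.* From now on, assume detectability. The matrix pair $(A,CA)$ is then detectable, so there is a real $L$ for which $A_L=(I-LC)A$ is stable. Let $z_k^C=Cx_k+v_k^C$ collect the measurements corresponding to the rows of $C$. Consider the observer

$$\tilde x_k=A_L\tilde x_{k-1}+Lz_k^C,\qquad\tilde x_0=0.$$

Its error is $x_k-\tilde x_k=U^ke+A_L^k(x_0-e)$, where

$$e=\sum_{l\ge0}A_L^l\big((I-LC)w_{-l-1}-Lv^C_{-l}\big).$$

This error is bounded in mean square, which completes the proof of (a). Since the entries of $\tilde x_k$ lie in $M_k$, we also have, in mean square,

$$x_k-\hat x_k=(I-\operatorname{proj}_{M_k})U^ke+o(1).\tag{12}$$

For $u\in\mathcal U_\lambda$ we have $(I-A_L/\lambda)u=LCu$. Together with (10), this gives

$$\langle e,\eta_u\rangle=-\sum_{l\ge0}A_L^l\lambda^{-l}LCu=-u.\tag{13}$$

*Step 3: separating the prior.* Choose a real vector of statistics, using only the times $0,\dots,n-1$, whose coefficient matrix is $O$. Write it as $Ox_0+h$, where $h$ has entries in $\mathcal N$. By Lemma 5.2, $\langle h,\eta_u\rangle=Ou$.

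For $k\ge n-1$, every statistic up to time $k$ is a contrast plus a combination of the entries of $Ox_0+h$. Define

$$h_k=(I-\operatorname{proj}_{\mathcal C_k})h,\qquad e_k=(I-\operatorname{proj}_{U^{-k}\mathcal C_k})e.$$

Then $M_k$ is the orthogonal sum of $\mathcal C_k$ and the span of the entries of $Ox_0+h_k$. Also, $(I-\operatorname{proj}_{\mathcal C_k})U^ke=U^ke_k$. Because $x_0\perp\mathcal N$, (12) yields

$$P_k=E[e_ke_k^*]-K_k\big(O\Pi O^\top+E[h_kh_k^*]\big)^{-1}K_k^*+o(1),\tag{14}$$

where $K_k=E[(U^ke_k)h_k^*]$.

By (9), $e_k$ and $h_k$ have mean-square limits $e_\infty$ and $h_\infty$. These are real and do not depend on $\Pi$. Put $P_\infty=E[e_\infty e_\infty^*]$ and $\Xi=E[h_\infty h_\infty^*]$.

*Step 4: the cross term.* Each $\eta_\iota$ is an eigenvector of $U$ orthogonal to $\mathcal C_k$, so it is also orthogonal to $U^{-k}\mathcal C_k$. Hence

$$\langle e_\infty,\eta_\iota\rangle=-u_\iota,\qquad\langle h_\infty,\eta_\iota\rangle=Ou_\iota.$$

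Lemma 5.3, applied entrywise, gives $e_\infty^s=-\sum_\iota u_\iota\eta_\iota$. In particular, $V$ is the covariance of the real vector $e_\infty^s$, so it is real.

The contribution of $e_\infty^{ac}$ to $K_k$ tends to zero by the Riemann–Lebesgue lemma. Therefore

$$K_k=-\sum_\iota\lambda_\iota^ku_\iota(Ou_\iota)^*+o(1)=-A^kVO^\top+o(1).$$

Substituting in (14) proves (7). Since $A$ is stable on $\ker O$, we have $\mathcal U\cap\ker O=\{0\}$. The range of $\Delta(\Pi)$ is therefore $\mathcal U$, which proves (b).

*Step 5: convergence.* Let $\mathcal Y$ be the space of real symmetric matrices with range in $\mathcal U$. On $\mathcal U$, the matrix $A$ is diagonalizable with unimodular eigenvalues. Thus $Y\mapsto AYA^\top$ is an isometry of $\mathcal Y$ in a suitable norm.

As $\Pi$ varies, $(O\Pi O^\top+\Xi)^{-1}$ ranges over an open set of symmetric matrices. The linear map $Y'\mapsto VO^\top Y'OV$ sends the symmetric matrices onto $\mathcal Y$. Hence $\Delta(\Pi)$ ranges over an open subset of $\mathcal Y$.

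If $\mathcal U=\{0\}$, then $P_k\to P_\infty$ for all $\Pi$. Otherwise, two priors give different values of $\Delta$, and by the isometry their error covariances stay apart. Condition (8) says precisely that $(A,\gamma)$ is detectable and $\mathcal U=\{0\}$. Together with (a), this proves (c).

An orbit of an isometry converges only if it is constant. Thus $P_k$ converges for all $\Pi$ if and only if $AYA^\top=Y$ on an open subset of $\mathcal Y$, and hence on all of $\mathcal Y$. Taking $Y=uu^\top$ for real $u\in\mathcal U$ shows that this is equivalent to $A=\pm I$ on $\mathcal U$. This proves (d). ∎

If the noise has no temporal spectral lines, (8) is plain detectability of $(A,\gamma)$. This covers temporally white noise, long-memory noise and singular continuous spectra.

In the setting of [1], the matrix $G=(\int\bar\gamma^*\bar R^{-1}\bar\gamma\,d\omega)^{1/2}$ has kernel $\{u:\gamma u=0\}$. The sufficient condition used there, detectability of $(A,G)$, is therefore also necessary, and it does not in fact depend on $R$.

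Steps 2–5 do not use whiteness of $w$. They remain valid whenever $(w,v)$ is jointly stationary in time and uncorrelated with $x_0$, and $w$ has a spectral density.

## VI. Algorithm and Implementation

The filter of Theorem 4.2 uses the whole measurement record. We now ask when a recursion of fixed dimension suffices. In this section only, we add one assumption.

**B4:** $\mu=\Phi(\omega,\lambda)\,d\lambda\,d\omega$, the matrix $\bar R$ is invertible a.e., $c\bar R\le\Phi\le c^{-1}\bar R$ for some $c>0$, and $\int\bar\gamma^*\bar R^{-1}\bar\gamma\,d\omega$ is finite.

The model of [1] satisfies B4 with $c=1$. Under B4, $z_k[g]$ extends by continuity to all $g$ with $\int g\bar Rg^*<\infty$.

Apply Theorem 2.2 to $\bar R^{-1/2}\Phi\bar R^{-1/2}$, normalize the factor to be positive definite at $\zeta=0$, and multiply it on the right by $\bar R^{-1/2}$. This gives a whitening filter

$$W(\omega,\zeta)=\sum_{l\ge0}W_l(\omega)\zeta^l,\qquad W(\omega,\lambda^{-1})\Phi(\omega,\lambda)W(\omega,\lambda^{-1})^*=I.$$

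Its coefficients are limits of normalized finite-order prediction coefficients, so they are measurable in $\omega$.

**Definition 6.1.** A *filter of order $N$* is a recursion

$$\chi_k=F_k\chi_{k-1}+z_k[G_k],\qquad\tilde x_k=H_k\chi_k,\qquad\chi_{-1}=0,$$

with $\chi_k\in\mathbb C^N$ and deterministic coefficients. It is *asymptotically optimal* if $E\|\tilde x_k-\hat x_k\|^2\to0$.

### A. Existence of a Finite-Order Filter

**Theorem 6.1.** *Let $\gamma$ and $v$ satisfy B1, B3 and B4, and consider models satisfying B2. The following are equivalent.*

*(i) For every $A$ with $(A,\gamma)$ detectable, and all $Q,\Pi>0$, some time-invariant filter of finite order is asymptotically optimal.*

*(ii) For uncountably many $\alpha\in(-1,1)$ there are uncountably many $t>0$ for which the model $A=\alpha I$, $Q=t(1-\alpha^2)I$, $\Pi=tI$ has an asymptotically optimal filter of finite order, possibly time-varying.*

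*(iii) There are an integer $r$ and a scalar polynomial $b\ne0$ such that, for a.e. $\omega$ and all $\alpha\in(-1,1)$,*

$$b(\zeta)\,\bar\gamma(\omega)^*W(\omega,\alpha)^*W(\omega,\zeta)\quad\text{is a polynomial in }\zeta\text{ of degree at most }r.$$

*For $m=1$, (iii) holds if and only if*

$$\Phi(\omega,\lambda)=\frac{|b(\lambda^{-1})|^2}{|a(\omega,\lambda^{-1})|^2}\quad\text{for a.e. }\omega\text{ with }\bar\gamma(\omega)\ne0,\tag{15}$$

*where $b$ is one fixed polynomial and the $a(\omega,\cdot)$ are polynomials of bounded degree.*

Before the proof, we construct the filter for (i), assuming (iii). For fixed $\omega$, the function $W(\omega,\cdot)$ is bounded in the disc. Any zero of $b$ in the closed disc can therefore be cancelled in (iii). We may thus take $b(\zeta)=\sum_{l=0}^rb_l\zeta^l$, with $b_0=1$ and no zeros in the closed disc, after increasing $r$ if necessary.

Let $\mathcal E(\omega)\subset\mathbb C^m$ be the span of the columns of $W(\omega,\alpha)\bar\gamma(\omega)$, $\alpha\in(-1,1)$. By analyticity it contains the columns of $W(\omega,\zeta)\bar\gamma(\omega)$ for all $|\zeta|<1$. Condition (iii) says that $y^*bW$ is a polynomial of degree at most $r$ for every $y\in\mathcal E(\omega)$. We can therefore write

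$$b(\zeta)W(\zeta)\bar\gamma=\sum_{l=0}^r\mathbf h_l\zeta^l,\qquad\mathbf h=[\mathbf h_0\ \cdots\ \mathbf h_r],\qquad b(\zeta)\,\mathbf h^*W(\zeta)=\sum_{l=0}^r\mathbf f_l\zeta^l.\tag{16}$$

The function $\mathbf h$ is square integrable, and its columns lie in $\mathcal E(\omega)$.

Define $\xi_k$ by $\sum_lb_l\xi_{k-l}=x_k$, with $\xi_k=0$ for $k<0$. The stacked vector $X_k=(\xi_k,\dots,\xi_{k-r})$ obeys

$$X_{k+1}=\mathbf AX_k+(w_k,0,\dots,0),$$

where $\mathbf A$ is the block companion matrix of $b(\zeta)(I-\zeta A)$. Put $\mathbf Q=\operatorname{diag}(Q,0,\dots,0)$.

> **Procedure 1: Finite-Order Filter**
>
> 1. Compute $\mathbf h$ and $\mathbf f_l$ from (16), and $\mathbf S=\int\mathbf h^*\mathbf h\,d\omega$.
> 2. Solve (1) for $\mathbf P$.
> 3. With all signals zero at negative times, compute for $k\ge0$:
>
> $$\rho_k=\sum_{l=0}^rz_{k-l}[\mathbf f_l]-\sum_{l=1}^rb_l\rho_{k-l},$$
>
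> $$\hat X_k=\mathbf A\hat X_{k-1}+\mathbf P(\rho_k-\mathbf S\mathbf A\hat X_{k-1}),$$
>
> $$\tilde x_k=[b_0I\ \cdots\ b_rI]\,\hat X_k.$$

With the recursion for $\rho_k$ in observer canonical form, this filter has order at most $n(r+1)(r+2)$. For $r=0$ and temporally white noise, it is the steady-state filter of [1].

*Proof of Theorem 6.1.* Replace $\bar\gamma$, $\Phi$, $W$ and the gains $g$ by $\bar R^{-1/2}\bar\gamma$, $\bar R^{-1/2}\Phi\bar R^{-1/2}$, $W\bar R^{1/2}$ and $g\bar R^{1/2}$. This affects none of (i)–(iii), so we may assume $\bar R=I$. Clearly (i) implies (ii).

*Step 1: (iii) implies (i).* The companion pair $(\mathbf A,\mathbf Q^{1/2})$ is controllable because $Q>0$.

An eigenvector of $\mathbf A$ with eigenvalue $|\lambda|\ge1$ has the form $X=(u,u/\lambda,\dots,u/\lambda^r)$. Since $b(1/\lambda)\ne0$, it satisfies $Au=\lambda u$. For $|\zeta|<1$,

$$\Big\|\sum_l\mathbf h_l\zeta^lu\Big\|_{L_2}\ge\sqrt c\,|b(\zeta)|\,\|\bar\gamma u\|_{L_2}.$$

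By continuity this also holds at $\zeta=1/\lambda$, so $\mathbf hX\ne0$. Thus $(\mathbf A,\mathbf S^{1/2})$ is detectable, and Theorem 2.3 applies.

For $g\in L_2$, define

$$\tilde v_k[g]=\sum_{l\ge0}v_{k-l}[gW_l].$$

The series converges in mean square, and $\tilde v$ is unit white noise in space and time. Since $W^{-1}$ is bounded and analytic, $v_k$ lies in the closed span of the $\tilde v_l$ with $l\le k$. By (16),

$$y_k[g]\triangleq\sum_{l=0}^kz_{k-l}[gW_l]+\sum_{l>k}v_{k-l}[gW_l]=\Big(\int g\mathbf h\Big)X_k+\tilde v_k[g].$$

Let $M_k^+$ be the closed span of $y_0,\dots,y_k$ and of the $\tilde v_l$ with $l<0$. Because $W_0$ is boundedly invertible, induction on $k$ gives $M_k\subset M_k^+$.

The $\tilde v_l$ with $l<0$, and the $y_l[g]$ with $\int g\mathbf h=0$, are uncorrelated with the state and with the variables

$$\rho_k^+\triangleq y_k[\mathbf h^*]=\mathbf SX_k+\tilde v_k[\mathbf h^*].$$

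The noise in $\rho_k^+$ is white with covariance $\mathbf S$. Projection of $X_k$ onto $M_k^+$ is therefore the Kalman filter of Theorem 2.3. By that theorem, the recursion for $\hat X_k$, driven by $\rho_k^+$, attains the same limiting error.

The actual input is $\rho_k=\sum_{l=0}^kz_{k-l}[\mathbf h^*W_l]$. Hence

$$\rho_k^+-\rho_k=\sum_{l>k}v_{k-l}[\mathbf h^*W_l]\to0$$

in mean square. The recursion is stable, so replacing $\rho_k^+$ by $\rho_k$ does not change its limiting error. The entries of $\tilde x_k$ lie in $M_k\subset M_k^+$, and therefore

$$E\|\tilde x_k-\hat x_k\|^2\le E\|x_k-\tilde x_k\|^2-E\|x_k-\operatorname{proj}_{M_k^+}x_k\|^2\to0.$$

*Step 2: (ii) implies finite Hankel rank.* Fix $\alpha$ and $t$ as in (ii). The state is stationary, with $E[x_kx_l^\top]=t\alpha^{|k-l|}I$.

Let $\mathcal K$ be the Hilbert space of square-summable sequences $g=(g_l)_{l\ge0}$ of $L_2$ row functions. For $g$ supported on $\{0,\dots,k\}$ and a row vector $a$,

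$$E\Big|ax_k-\sum_lz_{k-l}[g_l]\Big|^2=t\|a\|^2-2t\operatorname{Re}\langle g,a\beta\rangle+\langle(\mathcal T+t\mathcal X)g,g\rangle.\tag{17}$$

Here $\beta_l=\alpha^l\bar\gamma^*$. The noise covariance operator satisfies $cI\le\mathcal T\le c^{-1}I$. The signal covariance operator $\mathcal X\ge0$ is bounded. Neither depends on $k$ or $t$.

The minimizer of (17) over $\mathcal K$ is $ta\,g^t$, where, row by row,

$$g^t=(\mathcal T+t\mathcal X)^{-1}\beta.$$

Finitely supported sequences are dense in $\mathcal K$, so the optimal errors at time $k$ tend to this minimum. Write an asymptotically optimal filter as $\tilde x_k=\sum_lz_{k-l}[g_l^{(k)}]$. Since $\mathcal T+t\mathcal X\ge cI$, its weights satisfy $g^{(k)}\to tg^t$ in $\mathcal K$, row by row.

If the filter has order $N$, then for $p\ge0$ and $0\le q\le k$,

$$g^{(k+p)}_{p+q}=(H_{k+p}F_{k+p}\cdots F_{k+1})(F_k\cdots F_{k-q+1}G_{k-q}).$$

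This product factors through $\mathbb C^N$. Consider the Hankel array whose entries are the inner products of row $\iota$ of $g^t_{p+q}$ with $\psi\in L_2$. Its rows are indexed by $(p,\iota)$ and its columns by $(q,\psi)$. Letting $k\to\infty$ shows that all its minors of size $N+1$ vanish.

For our fixed $\alpha$, a single $N$ serves uncountably many $t$. The minors are real-analytic in $t\ge0$, so they vanish identically. In particular, they vanish at $t=0$.

Let $\mathcal B$ be the backward shift of sequences. The rows of $\mathcal B^pg^0$, $p\ge0$, thus span a $\mathcal B$-invariant space of dimension at most $N$. The characteristic polynomial $\pi$ of $\mathcal B$ on that space satisfies $\pi(\mathcal B)g^0=0$.

*Step 3: identifying $g^0$.* Identify a sequence with its generating function, and put

$$K_\alpha(\omega,\zeta)=\bar\gamma(\omega)^*W(\omega,\alpha)^*W(\omega,\zeta).$$

We claim that $g^0=K_\alpha/(1-\alpha\zeta)$. Let $\psi\in\mathcal K$. Using $\Phi=W^{-1}(W^{-1})^*$ and Cauchy's formula, with $\zeta=\lambda^{-1}$, we obtain

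$$\iint\frac{K_\alpha\Phi\,\psi^*}{1-\alpha\zeta}\,d\lambda\,d\omega=\iint\frac{\bar\gamma^*W(\alpha)^*(\psi W^{-1})^*}{1-\alpha\zeta}\,d\lambda\,d\omega=\int\bar\gamma^*\psi(\omega,\alpha)^*\,d\omega.$$

The right side is $\langle\beta,\psi\rangle$, which proves the claim.

Since $\mathcal BK_\alpha=(\mathcal B-\alpha)g^0$, the monic polynomial $\pi_\alpha(\zeta)=\zeta\pi(\zeta)$ satisfies

$$\pi_\alpha(\mathcal B)K_\alpha(\omega,\cdot)=0\quad\text{for a.e. }\omega.$$

*Step 4: one polynomial for all $\alpha$.* Let $\mathcal A$ be the uncountable set of values $\alpha$ in (ii). Choose a countable $\mathcal A_0\subset\mathcal A$ with an accumulation point in $(-1,1)$. Let $\mathcal Z$ be the countable set of roots of the $\pi_{\alpha'}$, $\alpha'\in\mathcal A_0$.

Fix $\omega$ outside the corresponding null sets. By analyticity, the rows of $\bar\gamma^*W(\alpha)^*$ lie in the span of the rows of $\bar\gamma^*W(\alpha')^*$, $\alpha'\in\mathcal A_0$. Thus $K_\alpha(\omega,\cdot)$ is annihilated by a polynomial in $\mathcal B$ whose roots all lie in $\mathcal Z$.

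Annihilating polynomials form an ideal. For each $\alpha\in\mathcal A$, we may therefore delete from $\pi_\alpha$ every factor whose root lies outside $\mathcal Z$.

Only countably many monic polynomials have all their roots in $\mathcal Z$. Hence a single one, $\pi_*$, serves uncountably many $\alpha$. Choose countably many of these with an accumulation point in $(-1,1)$. Analyticity then gives $\pi_*(\mathcal B)K_\alpha(\omega,\cdot)=0$ for a.e. $\omega$ and all $\alpha\in(-1,1)$.

Put $r=\deg\pi_*$ and $b(\zeta)=\zeta^r\pi_*(1/\zeta)$. The coefficients of $bK_\alpha$ of index $r$ or more vanish, which is (iii).

*Step 5: scalar fields.* Let $m=1$ and $\bar\gamma(\omega)\ne0$. Then $\bar\gamma^*W(\alpha)^*$ is a nonzero vector, so (iii) says that $a=bW$ is a polynomial of degree at most $r$. This gives (15).

Conversely, suppose (15) holds. Reflect the zeros of $a$ and $b$ out of the open disc, preserving their moduli on $\mathbb T$. Then $a/b$ is an outer function with the same boundary modulus as $W$. The two agree up to a unimodular constant, so (iii) holds. ∎

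### B. Comparisons to Existing Results

When $b=1$, the first recursion in Procedure 1 is measurement differencing as in [6], applied separately at each spatial frequency. With finitely many sensors, every rational spectrum admits a finite-order filter. Theorem 6.1 shows that for a field, rationality at every spatial frequency is not enough. In the scalar case, the autoregressive coefficients may depend on $\omega$, but the moving-average polynomial may not.

## VII. Examples

**Fixed-pattern noise.** Start from a detectable model satisfying the assumptions of [1]. Add an uncorrelated noise field that is constant in time and has covariance $\sigma^2R$, with $\sigma>0$. Then $\bar R^1=\sigma^2\bar R$, so every eigenvector with eigenvalue $1$ is resonant.

For constant-velocity dynamics with measured position, as in the simulation of [1], $\mathcal U$ is the position axis. By Theorem 5.1, $P_k$ converges, but its limit depends on the prior.

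Now let the pattern be smoother, so that (6) is infinite for the position direction. The prior is then forgotten, although the pattern is present in every frame.

**Flicker.** Let $A$ be a planar rotation through $\theta\in(0,\pi)$, with $(A,\gamma)$ detectable. Let the noise have spectral lines at $e^{\pm j\theta}$ for which (6) is finite. Then $\mathcal U=\mathbb C^2$. By Theorem 5.1(d), there are priors for which $P_k$ is bounded but does not converge.

**Diffusing clutter.** Let $m=1$ and $\gamma\neq0$. Let $R_*$ be a positive, even, integrable function with $\int\|\bar\gamma\|^2/R_*\,d\omega<\infty$. Put $a(\omega)=\tfrac12e^{-\|\omega\|^2}$ and

$$\Phi(\omega,\lambda)=R_*(\omega)\Big(1+\frac1{|1-a(\omega)\lambda^{-1}|^2}\Big).$$

This is temporally white sensor noise plus damped diffusing clutter, and it satisfies B4. Each term alone satisfies (15) with $b=1$.

For the sum, $W$ is proportional to $(1-a\zeta)/(1-\delta\zeta)$, where $\delta\in(0,1)$ solves $\delta+1/\delta=a+2/a$. Here $\delta\ne a$, and $\delta$ is strictly monotone in $\|\omega\|$. No fixed polynomial can cancel this pole on a set of positive measure, so (iii) fails.

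Consequently, for all but countably many $\alpha$, and for all but countably many $t$ given $\alpha$, the model in (ii) has no asymptotically optimal linear filter of any finite order.

## VIII. Conclusion

An explicit optimal linear filter exists for every space–time stationary noise under B1–B3. Its error is bounded exactly for detectable systems, and its covariance converges to a limit independent of the prior exactly when (8) holds. Under B4, the availability of finite-order filters for all detectable dynamics is decided by a rationality condition on the sensor alone.

We have not obtained a rate for the remainder in (7), and Theorem 6.1 does not cover noise that violates B4. It also remains to determine how fast the best order-$N$ filter approaches optimality when (iii) fails.

## Appendix: Proof of Lemma 3.1

Set $g=0$ on a Lebesgue-null Borel set that carries $\nu_s$. This does not change $g$ as an element of $\mathcal G$.

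By dominated convergence, the truncations $g\,\mathbb 1\{\|g(\omega)\|\le p,\ \|\omega\|\le p\}$ converge to $g$ in the norm whose square is $\int gg^*d\omega+\int g\,\nu\,g^*$. Each truncation lies in $L_2$ of the Radon measure $d\omega+\operatorname{tr}\nu$. Smooth compactly supported functions are dense in that space, and its norm dominates the preceding one. A diagonal choice gives the required $\check\phi_p$.

For Schwartz $\phi$, the absence of correlation between $X$ and $\mathcal V$ gives

$$E|aX-Z(\phi)|^2=\Big(a-\int\check\phi\Gamma\Big)\Sigma\Big(a-\int\check\phi\Gamma\Big)^*+\int\check\phi T\check\phi^*+\int\check\phi\,\nu_s\,\check\phi^*.$$

Apply this with $a=0$ to differences, and use $\Gamma\in L_2$. It shows that $Z(\phi_p)$ is Cauchy and that any two admissible sequences have the same limit. Passing to the limit gives (3). ∎
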